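# Resolution Limit of the Envelope Model for Gaussian Function-on-Function Linear Regression

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The functional envelope linear model assumes that a regression involves only a few eigenfunctions of the covariance operators of the predictor and the response. We determine how much of this assumption a sample can check. We consider $n$ fully observed Gaussian pairs, a regression operator of rank at most $r\le n$, a signal-to-noise ratio at most polynomial in $n$, and procedures that are invariant under rotations of the two Hilbert spaces. To every covariance spectrum and every rank we attach an explicit resolution dimension. We prove that every such regression, even one with infinite-dimensional envelopes, is indistinguishable from a double envelope model whose dimensions are the resolution dimensions times a logarithmic factor, or less. We also construct a test, valid for all covariance operators, which shows that the bound for either envelope is nearly attained by some regression with the given spectrum. The two results match up to logarithmic factors in the dimension and the sample size, and an additive term $r$. For Brownian errors the limit is $\sqrt{nr}$, up to logarithmic factors. For well-conditioned covariance matrices of dimension at least a constant times $n\log n$, every such regression is indistinguishable from an envelope model of dimensions $O(r\log^4 n)$.

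### KEYWORDS

Covariance operator; Eigen-sparsity; Gram matrix; Krylov subspace; Order determination; Reduced-rank regression

## 1. Introduction

Envelope methods gain efficiency by confining a regression to reducing subspaces of its covariance matrices. They were developed for the response by Cook et al. (2010), for the predictor by Cook et al. (2013), and for both at once by Cook and Zhang (2015). Su et al. (2023) carried the last construction to the function-on-function regression

$$Y=BX+\epsilon, \tag{1}$$

where $X$ and $\epsilon$ are independent Gaussian elements of Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$, with covariance operators $\Sigma_X$ and $\Sigma_\epsilon$. The response envelope $\mathcal E(B;\Sigma_\epsilon)$ is the smallest reducing subspace of $\Sigma_\epsilon$ that contains the range of $B$. The predictor envelope is $\mathcal E(B^*;\Sigma_X)$. When their dimensions $s$ and $t$ are finite, (1) is called an eigen-sparse functional envelope linear model (FELM).

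Su et al. (2023) proved that $(s,t)$ can be estimated consistently when the model and the bases are fixed and finite-dimensional. They compared eigen-sparsity with ordinary sparsity, and left open the case in which the dimensions grow with $n$. That case raises a question about the model itself. Ordinary sparsity refers to known coordinates, whereas eigen-sparsity refers to coordinates that must be learned from the same sample. When a small envelope fits well, has the sample revealed a property of the regression, or would a small envelope have fitted any regression?

In this article, we answer this question, up to logarithmic factors, for every covariance spectrum and every rank $r\le n$. We assume that the curves are Gaussian and fully observed, that the signal-to-noise ratio is at most polynomial in $n$, and that the procedure has no preferred orientation of the two spaces.

The answer can be sketched as follows. Call a set of eigenvalues a cell if $n$ times its squared diameter is at most its sum of squares. Divide the leading $n$ eigenvalues into cells, and charge each cell the smaller of its size and $r$. The smallest total charge is the resolution dimension. Theorem 1 shows that every regression has an indistinguishable FELM whose envelopes are at most about this large. Theorem 2 shows that, for some regression with the given error covariance and an $r$-dimensional predictor, all substantially smaller envelopes can be rejected, provided the resolution dimension exceeds a constant multiple of $r$.

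The rank plays a central role. For Brownian errors the limit is about $\sqrt{nr}$, so it rises from $\sqrt n$ at rank one to $n$ at rank $n$. In well-conditioned problems of dimension at least of order $n\log n$, the limit is about $r$. There the envelope model and the reduced-rank model, which differ in fixed dimension (Cook et al. 2015), impose nearly the same testable restriction.

The closest earlier work on envelopes concerns consistency. Besides Su et al. (2023), it includes Zhang and Mai (2018) on order determination in fixed dimension, and Wu et al. (2025) on estimation when the predictor envelope may be infinite-dimensional. Li and Hsing (2010) test the dimension of a functional dimension reduction space, which corresponds to the rank. For regular spectra the $j$th eigenfunction can be estimated with squared error of order $j^2/n$ (Yan and Yao 2026). This suggests the scale $\sqrt n$, but it does not imply that two regressions are indistinguishable, and it does not involve the rank. Verzelen and Gassiat (2018) showed that an unknown covariance matrix can hide the signal strength when the dimension is polynomially larger than $n$. Our question is the analog, for envelopes, of asking how many components of a mixture can be detected (Donoho 1988; Polyanskiy and Wu 2020), where moment matching is also the main idea.

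Several tools are borrowed. The splitting operation below combines the proof of the Weyl–von Neumann theorem (von Neumann 1935) with block Lanczos quadrature (Golub and Meurant 2010). Kong and Valiant (2017) used products of independent random matrices to estimate spectral moments; we use such products to bound a total variation distance. Lemma 6 is a Gaussian anisotropic local law in the sense of Knowles and Yin (2017). Its proof moves the spectral parameter along a path, as in von Soosten and Warzel (2019), Cheng and Montanari (2024), and Cheng (2026). We prove it in full because we need it without conditions on the spectrum.

## 2. Functional Linear Model and Resolution Dimension

The spaces $\mathcal H_X$ and $\mathcal H_Y$ are real and separable, and may be finite-dimensional. A *model* is a centered Gaussian law of the form (1) with $\Sigma_X$ and $\Sigma_\epsilon$ injective. We do not use boundedness of $B$, so $BX$ may be any measurable linear function of $X$. Let $\Sigma_{X|Y}=\operatorname{var}(X\mid Y)$. The letters $c$ and $C$ denote positive constants, which are universal unless a dependence is indicated.

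**Assumption 1.** The rank of $B$ is at most $r$, and the signal-to-noise ratio $S=E\|\Sigma_\epsilon^{-1/2}BX\|^2$ is finite.

This assumption places no restriction on the envelopes. If the eigenvalues are distinct, even an operator of rank one can have both envelopes equal to their ambient spaces.

For an iid sample $(X_1,Y_1),\dots,(X_n,Y_n)$, let

$$K_X=(\langle X_i,X_j\rangle)_{i,j\le n},\qquad K_Y=(\langle Y_i,Y_j\rangle)_{i,j\le n}.$$

**Definition 1.** A statistic is *coordinate-free* if it is a function of $(K_X,K_Y)$. For models $P$ and $Q$, let $\Delta_n(P,Q)$ be the total variation distance between their laws of $(K_X,K_Y)$.

Coordinate-free statistics are those unchanged by unitary transformations of $\mathcal H_X$ and $\mathcal H_Y$. They include the maximized envelope likelihoods computed from empirical Karhunen–Loève scores, the resulting BIC, and the cross-validated errors of envelope, partial least squares and principal component regression. In finite dimensions the restriction loses nothing when the orientation is unknown. Indeed, if both spaces are rotated by independent uniform orthogonal matrices, the conditional law of the sample given $(K_X,K_Y)$ does not depend on the model.

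Let $\Sigma$ be an injective covariance operator on a space of dimension $p\le\infty$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\nu$ be a positive integer.

**Definition 2.** A nonempty set $I$ of indices is a *$\nu$-cell* if

$$\nu\,\sup_{i,j\in I}(\lambda_i-\lambda_j)^2\le\sum_{i\in I}\lambda_i^2 .$$

The *resolution dimension* is

$$D_\nu(\Sigma,r)=\min\sum_I\min(|I|,r),$$

where the minimum is over finite families of disjoint $\nu$-cells whose union contains $\{1,\dots,\min(\nu,p)\}$.

Every singleton is a cell. Hence $\min(r,\nu,p)\le D_\nu(\Sigma,r)\le\min(\nu,p)$. The resolution dimension is nondecreasing in $\nu$ and $r$. The next proposition evaluates it.

**Proposition 1.** *Let $1\le r\le\min(\nu,p)$.*

*(a) For every spectrum, $D_\nu(\Sigma,r)\le r+2\sqrt{\nu r}\,\log(\lambda_1/\lambda_{\min(\nu,p)})$.*

*(b) If $p=\infty$ and $\lambda_j-\lambda_{j+1}\asymp j^{-a-1}$ for some $a>1$, then $c\sqrt{\nu r}\le D_\nu(\Sigma,r)\le C\sqrt{\nu r}\log(2\nu)$.*

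*(c) If $\lambda_j\in[1,2]$ and $\lambda_j-\lambda_{j+1}\asymp1/p$, then $D_\nu(\Sigma,r)\asymp\min\{p,\,r(1+\nu/p)\}$.*

*(d) If $\lambda_1\le\kappa\lambda_j$ for some $j\ge\kappa^2\nu$, then $D_\nu(\Sigma,r)=r$.*

*(e) If $p=\infty$, $\lambda_{j+1}\le\lambda_j/2$ for all $j$, and $\nu\ge6$, then $D_\nu(\Sigma,r)=\nu$.*

*The constants in (b) and (c) depend on those in the hypotheses.*

Brownian motion and the Brownian bridge satisfy (b) with $a=2$.

## 3. From the Linear Model to FELM

**Theorem 1.** *Suppose that $P$ satisfies Assumption 1, with $1\le r\le n$ and $n\ge2$. Let $0<\delta<1$, and put*

$$L=\log\{n(1+S)/\delta\},\qquad \nu=\lceil CnL\rceil .$$

*Then there is an eigen-sparse FELM $Q$ on the same spaces such that $\Delta_n(P,Q)\le\delta$, and its envelope dimensions satisfy*

$$s\le CL^4D_\nu(\Sigma_\epsilon,r),\qquad t\le CL^4D_\nu(\Sigma_{X|Y},r). \tag{2}$$

*The operators in (2) are those of $P$. The two models have the same canonical correlations and the same value of $E\|\epsilon\|^2$.*

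The signal strength enters (2) only through a logarithm. The theorem therefore applies even when many more than $s$ or $t$ eigenfunctions carry coefficients that would be highly significant if the eigenfunctions were known. The model $Q$ depends on $n$.

The construction has three steps. First, within a cell, we separate a block Krylov subspace generated by the signal from its orthogonal complement. This creates a reducing subspace and preserves the low-order moments of the signal. Second, we compensate in other parts of the cell, so that the low-order moments of the eigenvalues are preserved too. Third, we show that a change which preserves $k$ moments of both kinds has an effect on the Gram matrices that is exponentially small in $k$.

**Corollary 1.** *Suppose that Assumption 1 holds with $1\le r\le n$ and $S\le n^a$, where $a>0$ and $n\ge2$. There is an eigen-sparse FELM $Q$ with $\Delta_n(P,Q)\le1/n$ and the following dimensions.*

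*(a) If both spaces are infinite-dimensional, and the $j$th eigenvalue of each of $\Sigma_X$ and $\Sigma_\epsilon$ is at least $j^{-a}$ times its first, then $s,t\le C_a\sqrt{nr}\log^{11/2}n$.*

*(b) If $\Sigma_X$ and $\Sigma_\epsilon$ are matrices with condition numbers at most $\kappa$ and dimensions at least $C_a\kappa^2n\log n$, then $s,t\le C_a\,r\log^4n$.*

Every FELM has rank at most $\min(s,t)$. Part (b) is a statistical converse of this fact.

Operators of infinite rank with $S<\infty$ can be treated by truncation. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\operatorname{var}(\Sigma_\epsilon^{-1/2}BX)$. By Pinsker's inequality, retaining its first $r$ principal components changes the law of the sample by at most $\frac12(n\sum_{l>r}s_l)^{1/2}$ in total variation. Theorem 1 then applies to the truncated model.

**Corollary 2.** *Let $P$ and $Q$ be as in Theorem 1, and let $s_n$ and $t_n$ be the bounds in (2).*

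*(a) Let $(\hat s,\hat t)$ be coordinate-free. If it overestimates one of the dimensions with probability at most $\alpha$ under every eigen-sparse FELM, then*

$$P(\hat s\le s_n,\ \hat t\le t_n)\ge1-\alpha-\delta .$$

*(b) Let $\hat Y_n$ be computed from $X_n$ and the first $n-1$ pairs, equivariantly under unitary transformations of the two spaces. Then the laws of $\|Y_n-\hat Y_n\|^2-E\|\epsilon\|^2$ under $P$ and $Q$ differ by at most $\delta$ in total variation.*

By (a), a method that does not overfit must report envelopes within the resolution limit, whatever their true dimensions. By (b), a high-probability bound on prediction error over FELMs of dimensions at most $(s_n,t_n)$ also holds at $P$, with an additional failure probability $\delta$.

## 4. Order Determination

We next show that envelopes substantially smaller than the resolution dimension can be rejected.

**Theorem 2.** *Let $0<\alpha<1/2$, and let $\Sigma$ be any injective covariance operator. Suppose that*

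$$n\ge C_\alpha\nu\log^3(2\nu),\qquad D_\nu(\Sigma,r)\ge Cr .$$

*Then there are a model $P$ with an $r$-dimensional predictor, $\Sigma_\epsilon=\Sigma$ and $S\le2r$, and a coordinate-free test, with the following properties.*

*(a) Under $P$, the test rejects with probability at least $1-\alpha$.*

*(b) Under every model whose response envelope has dimension at most $c_\alpha D_\nu(\Sigma,r)/\log(2\nu)$, it rejects with probability at most $\alpha$.*

*The same holds for the predictor envelope, with an $r$-dimensional response and $\Sigma_{X|Y}=\Sigma$.*

The test is tuned to the eigenvalues of $\Sigma$, but its level in (b) holds for all covariance operators and signal strengths. It compares the signal at two spectral resolutions near each cell. Each direction in which the finer resolution shows a peak accounts for one dimension of the envelope in that part of the spectrum.

To combine the two theorems, consider all models with $\Sigma_\epsilon=\Sigma$, rank at most $r$ and $S\le2n$, with any predictor space. Let $d_n(\Sigma,r)$ be the smallest $d$ such that each of them is within $\Delta_n$-distance $1/2$ of a model whose response envelope has dimension at most $d$.

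**Theorem 3.** *Let $\nu_-=\lfloor cn/\log^3n\rfloor$ and $\nu_+=\lceil Cn\log n\rceil$. For every injective covariance operator $\Sigma$, every $n\ge C$, and every $1\le r\le n$,*

$$\frac{c\,D_{\nu_-}(\Sigma,r)}{\log n}-r\ \le\ d_n(\Sigma,r)\ \le\ C\,D_{\nu_+}(\Sigma,r)\log^4n .$$

*The same bounds hold for the predictor envelope, with $\Sigma_{X|Y}$ in place of $\Sigma_\epsilon$.*

Table 1 follows from Theorem 3 and Proposition 1. We do not determine the exact powers of the logarithms.

**Table 1.** Order of $d_n(\Sigma,r)+r$ up to powers of $\log n$, for $r\le\min(n,p)$.

| Spectrum | Order |
|---|---|
| Geometric decay, as in Proposition 1(e) | $n$ |
| Power decay, as in Proposition 1(b) | $\sqrt{nr}$ |
| $p$ evenly spaced eigenvalues in $[1,2]$ | $\min\{p,\ r(1+n/p)\}$ |
| Condition number at most $\kappa$, and $p\ge C\kappa^2n\log n$ | $r$ |

## Supplementary Materials

### S.1. Proof of Proposition 1

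(a) Put $h=\sqrt{r/\nu}$. Divide the first $\min(\nu,p)$ eigenvalues into bins whose endpoints have ratio $1+h$. At most $1+2h^{-1}\log(\lambda_1/\lambda_{\min(\nu,p)})$ bins are needed. A bin with at least $r$ members is a cell, and any other bin can be divided into singletons. Each bin is charged at most $r$.

(b) The upper bound follows from (a). For the lower bound let $J=\lfloor c\sqrt{\nu r}\rfloor$, and consider a cell $I$ with smallest index $j\le J$. Its sum of squares is at most $Cj\lambda_j^2$. For small $c$ its diameter is therefore at most $\lambda_j/2$, so its indices are at most $Cj$ and its gaps are at least $c\lambda_j/j$. Hence $\nu(|I|-1)^2\le Cj^2|I|$, which gives $|I|\le Cr$. Covering $\{1,\dots,J\}$ thus costs at least $J/C$. If $J=0$, use $D_\nu\ge1$.

(c) Every run of at most $\max(1,cp^2/\nu)$ consecutive indices is a cell, and every cell has at most $C(1+p^2/\nu)$ members. The first fact gives the upper bound. The second gives the lower bound for $p\le\nu$. For $p>\nu$, use $D_\nu\ge r$.

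(d) The set $\{1,\dots,j\}$ is a cell.

(e) A set with smallest index $j$ and at least two members has squared diameter at least $\lambda_j^2/4$ and sum of squares at most $4\lambda_j^2/3$. So all cells are singletons. ∎

### S.2. Operations That the Gram Matrix Does Not Detect

We may assume that the rank equals $r\ge1$. Write

$$Y=AV+\epsilon,\qquad \Lambda=\operatorname{var}(\epsilon),$$

where $V\sim N(0,I_r)$ is a linear function of $X$. We alter $(\Lambda,A)$ and keep the law of $(X,V)$ fixed. The *cost* of an alteration is the total variation distance between the two laws of $(X_1,\dots,X_n,K_Y)$. The cost of a sequence of alterations is at most the sum of their costs.

Let $(\lambda_i,\chi_i)$ be the current eigenpairs of $\Lambda$, and put

$$u_i=\lambda_i^{-1/2}A^*\chi_i,\qquad \mathcal J=\sum_iu_iu_i^\top=A^*\Lambda^{-1}A .$$

Then $\operatorname{tr}\mathcal J=S$. Let $\theta_i=(V_1^\top u_i,\dots,V_n^\top u_i)^\top$, so that $E\sum_i|\theta_i|^2=nS$. Given the predictors,

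$$K_Y=\sum_i\lambda_i(\theta_i+g_i)(\theta_i+g_i)^\top,$$

where the $g_i$ are iid $N(0,I_n)$.

For a positive semidefinite $n\times n$ matrix $T$, let $\mathcal L(T)$ be the conditional expectation of $e^{-\operatorname{tr}(TK_Y)/2}$ given the predictors. Let $E_T$ denote expectation under the conditional law reweighted by this exponential. Put $R(\lambda)=T(I+\lambda T)^{-1}$. Under $E_T$ the $g_i$ are independent and Gaussian, with

$$E_Tg_i=-\lambda_iR(\lambda_i)\theta_i,\qquad \operatorname{var}_T(g_i)=(I+\lambda_iT)^{-1}=I-\lambda_iR(\lambda_i). \tag{3}$$

Consider a path of parameters indexed by $\tau$. Suppose that random variables $\Psi_\tau$, not depending on $T$, satisfy $E_T\Psi_\tau=\partial_\tau\log\mathcal L(T)$ for all $T$. The difference between the endpoint laws of $K_Y$ and the signed measure $\int E\{\Psi_\tau1(K_Y\in\cdot)\}\,d\tau$ then have the same Laplace transform, so they are equal. After averaging over the predictors,

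$$\text{cost}\le\int E|\Psi_\tau|\,d\tau. \tag{4}$$

The likelihood score is one choice of $\Psi_\tau$. We construct much smaller ones.

Fix a compact interval $\mathcal I\subset[0,\infty)$ of length $\ell>0$. Call a finite index set $H$ *auxiliary* if there are weights $p_j>0$ such that

$$(\lambda/\lambda_j-1)^2\le1/p_j\quad(\lambda\in\mathcal I,\ j\in H),\qquad \sum_{j\in H}p_j-r\max_{j\in H}p_j\ge8n .$$

**Lemma 1.** *If $H$ is auxiliary, there is a random matrix $N(\lambda)$, affine in $\lambda$ and depending only on $\{g_j:j\in H\}$, such that*

$$E_TN(\lambda)=I-(I+\lambda T)M_T,$$

*where $M_T$ does not depend on $\lambda$. For $\lambda\in\mathcal I$ and fixed $v$, both $E|N(\lambda)v|^2$ and $E|N(\lambda)^\top v|^2$ are at most $|v|^2/4$.*

*Proof.* Let $\mathsf P=\operatorname{diag}(p_j)$. Let $\mathsf Q$ be the orthogonal projection of $\mathbb R^H$ onto $\{x:\sum_jx_j\sqrt{p_j}\,u_j=0\}$. This subspace has codimension at most $r$, so $\operatorname{tr}(\mathsf{PQ})\ge8n$. Put $w=\mathsf P^{1/2}\mathsf Q\mathsf P^{1/2}/\operatorname{tr}(\mathsf{PQ})$. Then $\operatorname{tr}w=1$, and $\sum_j\theta_jw_{jj'}=0$ for every $j'$. Define

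$$N(\lambda)=\sum_{j,j'\in H}(\lambda/\lambda_j-1)\,w_{jj'}\,(g_jg_{j'}^\top-\delta_{jj'}I).$$

By (3), $g_j+\lambda_jT(\theta_j+g_j)=(I+\lambda_jT)(g_j-E_Tg_j)$. Hence

$$E_T\big[\{g_j+\lambda_jT(\theta_j+g_j)\}g_{j'}^\top\big]=\delta_{jj'}I .$$

Multiply by $w_{jj'}/\lambda_j$ and sum. The terms containing $\theta_j$ cancel. With $M_T=\sum w_{jj'}E_T(g_jg_{j'}^\top)$, we obtain

$$\sum_{j,j'}\lambda_j^{-1}w_{jj'}E_T(g_jg_{j'}^\top-\delta_{jj'}I)=-TM_T .$$

This gives the formula for $E_TN(\lambda)$.

Let $\mathsf C$ be the matrix with entries $(\lambda/\lambda_j-1)w_{jj'}$. Gaussian fourth moments give $E|N(\lambda)v|^2=(n\|\mathsf C\|_F^2+\operatorname{tr}\mathsf C^2)|v|^2$, and likewise for the transpose. Finally, $\operatorname{tr}\mathsf C^2\le\|\mathsf C\|_F^2$ and

$$\|\mathsf C\|_F^2\le\frac{\|\mathsf Q\mathsf P^{1/2}\|_F^2}{\{\operatorname{tr}(\mathsf{PQ})\}^2}\le\frac1{8n}.\qquad∎$$

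For the rest of this section, fix a *target* set of indices with eigenvalues in $\mathcal I$. Fix also $2k$ disjoint auxiliary sets outside the target, and a number $0<\varrho<1$.

Let $N_1,\dots,N_k$ be the matrices of the first $k$ auxiliary sets, and let $\dot N_l$ be their slopes in $\lambda$. Define

$$\Pi(\lambda)=N_1(\lambda)\cdots N_k(\lambda),\qquad F(\lambda)=-\sum_{l=1}^k\dot N_lN_{l+1}(\lambda)\cdots N_k(\lambda).$$

The factors are independent under $E_T$, and $R(\lambda)E_TN_l(\lambda)=R(\lambda)+E_T\dot N_l$. Telescoping gives

$$R(\lambda)E_T\Pi(\lambda)=R(\lambda)-E_TF(\lambda). \tag{5}$$

The polynomial $F$ has degree at most $k-1$. Evaluating $N_l$ at the endpoints of $\mathcal I$ shows that $E|\dot N_lv|^2\le|v|^2/\ell^2$. Therefore, for $\lambda\in\mathcal I$,

$$\{E|\Pi(\lambda)v|^2\}^{1/2}\le2^{-k}|v|,\qquad \{E|F(\lambda)v|^2\}^{1/2}\le2|v|/\ell. \tag{6}$$

The first bound also holds for $\Pi(\lambda)^\top$. Define $\Pi'$ and $F'$ in the same way from the other $k$ auxiliary sets.

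The first operation deals with eigenvalues close to zero.

**Lemma 2.** *Let $J$ be the set of target indices with $\lambda_i<\varrho\ell$. At cost at most $2^{1-k}\sqrt{nS}+4\varrho nS$, the vectors $\{u_i:i\in J\}$ can be replaced by vectors of which at most $r$ are nonzero, without changing $\Lambda$ or $\mathcal J$.*

*Proof.* Along the path $u_i\mapsto\tau u_i$, $i\in J$, $0\le\tau\le1$, we have

$$\partial_\tau\log\mathcal L(T)=-\tau\sum_{i\in J}\lambda_i\theta_i^\top R(\lambda_i)\theta_i .$$

By (3) and (5), we may use

$$\Psi_\tau=\sum_{i\in J}g_i^\top\Pi(\lambda_i)\theta_i-\tau\sum_{i\in J}\lambda_i\theta_i^\top F(\lambda_i)\theta_i$$

in (4). The terms of the first sum are orthogonal. By (6), removing the signal from $J$ costs at most $2^{-k}\sqrt{nS}+2\varrho nS$. Now choose vectors on $\min(r,|J|)$ indices of $J$ with the same value of $\sum_{i\in J}u_iu_i^\top$. Insert them by reversing the same kind of path. ∎

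A *group* $G$ is a finite set of target indices. Its *hull* $[x_G,x_G+h_G]$ is the smallest interval containing its eigenvalues, and its *tripled hull* is $[x_G-h_G,x_G+2h_G]$. Let $\Lambda_G$ and $A_G$ be the parts of $\Lambda$ and $A$ in the span of its eigenfunctions. Within this span, define

$$\mathcal K=\sum_{l=-1}^k\operatorname{ran}(\Lambda_G^lA_G),\qquad \Omega_G=P_{\mathcal K}\Lambda_GQ_{\mathcal K}+Q_{\mathcal K}\Lambda_GP_{\mathcal K},$$

where $P_{\mathcal K}$ is the projection onto $\mathcal K$ and $Q_{\mathcal K}=I-P_{\mathcal K}$. Then

$$\dim\mathcal K\le r(k+2),\qquad \operatorname{rank}\Omega_G\le2r,\qquad \|\Omega_G\|\le h_G/2,\qquad \operatorname{tr}\Omega_G=0 .$$

Put $\Lambda_G(b)=\Lambda_G+(b-1)\Omega_G$. Its spectrum lies in the hull for $0\le b\le1$, and in the tripled hull for $0\le b\le3$. We have $\Omega_G\Lambda_G^lA_G=0$ for $-1\le l\le k-1$. So, whenever $\Lambda_G(b)$ is positive definite,

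$$\Lambda_G(b)^lA_G=\Lambda_G^lA_G,\qquad \Omega_G\Lambda_G(b)^lA_G=0\qquad(-1\le l\le k-1). \tag{7}$$

In particular, changing $b$ with $A$ fixed preserves $\mathcal J$ and $\operatorname{tr}\Lambda$.

We say that $G$ is *split* when $b=0$. Then $\mathcal K$ reduces the covariance. In a suitable eigenbasis, at most $r(k+2)$ members of a split group carry signal.

**Lemma 3.** *Splitting a finite family of disjoint groups costs at most $\{nr\sum_G(h_G/x_G)^2\}^{1/2}$. It lowers $\operatorname{tr}\Lambda^2$ by at most $r\sum_Gh_G^2/2$.*

*Proof.* Let a common $b$ run from 1 to 0. In the current eigenbasis, put $\Xi_{ij}=\dot\Lambda_{ij}/\sqrt{\lambda_i\lambda_j}$. The likelihood score is

$$\tfrac12\sum_{i,j}\Xi_{ij}(g_i^\top g_j-n\delta_{ij}). \tag{8}$$

Its variance is $n\|\Xi\|_F^2/2\le nr\sum_G(h_G/x_G)^2$, and (4) applies. The decrease in $\operatorname{tr}\Lambda^2$ is $\sum_G\|\Omega_G\|_F^2$. ∎

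This bound is useful only for very short hulls. The next lemma splits a longer group by compensating in other groups.

**Lemma 4.** *Let $m=2k$. Consider $m$ disjoint groups whose hulls have lengths at most $h>0$ and midpoints at least $6mh$ apart. Suppose that their tripled hulls lie in $\mathcal I\cap[\varrho\ell,\infty)$. Then there are $b_G\in[0,3]$, at least one of them zero, such that replacing each $\Lambda_G$ by $\Lambda_G(b_G)$ preserves $\operatorname{tr}\Lambda^2$ and costs at most $4k\sqrt{nr}\,4^{-k}/\varrho$.*

*Proof.* If some $\Omega_G=0$, that group can be split at no cost. Assume otherwise.

*Step 1: a path that preserves moments.* For a polynomial $f$, the function $b\mapsto\operatorname{tr}f(\Lambda_G(b))$ is even, as conjugation by $P_{\mathcal K}-Q_{\mathcal K}$ shows. It is thus a polynomial in $v=b^2$. In the eigenbasis of $\Lambda_G(b)$, its second derivative in $b$ is

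$$\sum_{i,j}(\Omega_G)_{ij}^2\int_0^1f''\{x\lambda_i+(1-x)\lambda_j\}\,dx .$$

Its first derivative vanishes at $b=0$. Hence, for $0\le v\le9$,

$$\partial_v\operatorname{tr}f(\Lambda_G(\sqrt v))=\tfrac12\|\Omega_G\|_F^2\int f''\,d\sigma_{G,v}, \tag{9}$$

where $\sigma_{G,v}$ is a probability measure on the tripled hull that does not depend on $f$.

Order the groups from left to right. Consider the $(m-1)\times m$ matrix with entries $\int x^l\,d\sigma_{G,v_G}$, $0\le l\le m-2$. Its signed maximal minors $a_G$ form a null vector, and they are polynomials in $(v_G)$. Let $\zeta_G\sim\sigma_{G,v_G}$ be independent, and let $\mathcal V>0$ be their Vandermonde determinant. By multilinearity, the $a_G$ have fixed alternating signs, and

$$|a_G|=E\Big(\mathcal V\Big/\prod_{G'\ne G}|\zeta_G-\zeta_{G'}|\Big).$$

Let $\pi_G$ be the product in the denominator evaluated at the midpoints. By the separation assumption, each factor differs from its value at the midpoints by a relative amount of at most $1/(2m)$. So $|a_G|$ lies between $E\mathcal V/(2\pi_G)$ and $2E\mathcal V/\pi_G$.

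Choose $G_0$ to minimize $\pi_G\|\Omega_G\|_F^2$. Solve

$$\dot v_G=-\frac{a_G\,\|\Omega_{G_0}\|_F^2}{a_{G_0}\,\|\Omega_G\|_F^2},\qquad v_G(0)=1 .$$

The right side is smooth on $[0,9]^m$. Each $v_G$ is monotone, $|\dot v_G|\le4$, and $\dot v_{G_0}=-1$. Some coordinate therefore reaches zero by time 1, while all remain at most 5. Stop at the first such time.

With $b_G=\sqrt{v_G}$ we have $\sum_G\int|\dot b_G|\le4k$. By (9), $\operatorname{tr}\Lambda^l$ is constant along the path for $1\le l\le2k$. Equivalently,

$$\sum_i\dot\Lambda_{ii}f(\lambda_i)=0\qquad\text{whenever }\deg f\le2k-1. \tag{10}$$

*Step 2: the cost of the path.* Write $R_i=R(\lambda_i)$ and $\mu_i=\sqrt{\lambda_i}\,\theta_i$. By (3) and (8),

$$\partial_\tau\log\mathcal L(T)=\tfrac12\sum_{i,j}\dot\Lambda_{ij}\big(\mu_i^\top R_iR_j\mu_j-\delta_{ij}\operatorname{tr}R_i\big). \tag{11}$$

Put $Z_{ij}=\Pi(\lambda_i)\Pi'(\lambda_j)^\top$ and

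$$\Psi_\tau=\tfrac12\sum_{i,j}\Xi_{ij}\big(g_i^\top Z_{ij}g_j-\delta_{ij}\operatorname{tr}Z_{ii}\big).$$

This variable does not depend on the choice of eigenbasis in the groups. By (3), $E_T\Psi_\tau$ is (11) with $R_iR_j$ replaced by $R_i(E_TZ_{ij})R_j$ and with $\operatorname{tr}R_i$ replaced by $\operatorname{tr}(R_iE_TZ_{ii})$. We check that neither replacement changes the sum.

By (5),

$$R_i(E_TZ_{ij})R_j=\{R_i-E_TF(\lambda_i)\}\{R_j-E_TF'(\lambda_j)\}^\top .$$

By (7), $\sum_j\dot\Lambda_{ij}\lambda_j^l\mu_j=0$ for every $i$ and $0\le l\le k-1$. Since $\dot\Lambda$ is symmetric, all terms containing $F$ or $F'$ vanish after summation.

Using (5) twice, together with the symmetry of $R_i$,

$$\operatorname{tr}(R_iE_TZ_{ii})=\operatorname{tr}R_i-\operatorname{tr}E_TF'(\lambda_i)-\operatorname{tr}\{E_TF(\lambda_i)\,E_T\Pi'(\lambda_i)^\top\}.$$

The last two terms form a polynomial in $\lambda_i$ of degree at most $2k-1$. They vanish after summation by (10). Thus $\Psi_\tau$ may be used in (4).

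Given the auxiliary variables, $\Psi_\tau$ is a centered Gaussian quadratic form. By (6),

$$E\Psi_\tau^2\le\tfrac12\sum_{i,j}\Xi_{ij}^2\,E\|Z_{ij}\|_F^2\le n16^{-k}\|\Xi\|_F^2 .$$

Finally, $\|\Xi\|_F\le\varrho^{-1}\sqrt r\sum_G|\dot b_G|$. Integration gives the stated cost. ∎

### S.3. Proofs of Theorem 1 and Its Corollaries

Let $L_0=\lceil C_0L\rceil$ for a large constant $C_0$. Put $\varrho=2^{-L_0}$, $k=3L_0$ and $m=2k$. The constant in the definition of $\nu$ is a sufficiently large multiple of $C_0$.

*Step 1: one target.* Suppose that a target, an interval $\mathcal I$ and $2k$ auxiliary sets are given. We claim that the number of target eigenfunctions carrying signal can be reduced to $CrL_0^4$, at cost at most $CL_0n(1+S)\varrho$. The target eigenvalues remain in $\mathcal I$, and their sum of squares falls by at most $\ell^2$.

First apply Lemma 2. The remaining target eigenvalues lie in $\mathcal I'=\mathcal I\cap[\varrho\ell,\infty)$, and there are finitely many of them. Divide $\mathcal I'$ into $\varrho^{-4}$ equal intervals and split the corresponding groups. By Lemma 3, this costs at most $\sqrt{nr}\,\varrho$. Call the eigenfunctions spanning the resulting subspaces $\mathcal K$ *active*. There are at most $\varrho^{-4}r(k+2)$ of them.

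Now repeat the following operation. Sort the active eigenvalues and form consecutive groups of size $2r(k+2)$. Stop if there are fewer than $72L_0m^2$ complete groups. Otherwise there are two cases.

If some hull has length at most $\varrho^6\ell$, split that group by Lemma 3. The cost is at most $\sqrt{nr}\,\varrho^5$.

If not, the lengths fall into $6L_0$ dyadic classes $(h/2,h]$, and one class contains at least $12m^2$ groups. Discard the first two and the last two groups of this class. The hulls have disjoint interiors, so the tripled hulls of the others lie in $\mathcal I'$. Taking every $(12m)$th of them gives $m$ groups with midpoints at least $6mh$ apart. Lemma 4 splits one of these at cost at most $4k\sqrt{nr}\,\varrho^5$.

In either case, diagonalize the altered groups. Remove from the active list the part of the split group orthogonal to $\mathcal K$. This removes at least $r(k+2)$ eigenfunctions, so there are at most $\varrho^{-4}$ repetitions. At the end, at most $CrL_0^4$ remain active.

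Adding the costs gives the claimed bound. Only Lemma 3 lowers the sum of squares, and the total decrease is at most $r\varrho^4\ell^2\le\ell^2$. This proves the claim.

*Step 2: the response envelope.* Take a family of cells attaining $D_\nu(\Lambda,r)$. It has at most $\nu$ members.

If some indices are not covered, treat them first as one target, with $\mathcal I=[0,\lambda_\nu]$. The indices $1,\dots,\nu$, with weights $p_j=1$, supply the auxiliary sets, because $\nu\ge2k(8n+r)$.

Leave unchanged each cell with fewer than $C_1kr$ members, where $C_1$ is a large constant. Such a cell contributes at most $C_1k\min(|I|,r)$ dimensions. A cell whose eigenvalues are all equal contributes at most $r$ dimensions after a rotation of its eigenbasis.

For any other cell $I$, let $\mathcal I$ be the closed convex hull of its eigenvalues, and let $\bar\lambda$ be the largest of them. Let $\Theta=\sum_{i\in I}\lambda_i^2\ge\nu\ell^2$. Give an eigenvalue $\lambda_j\in\mathcal I$ the weight $p_j=\nu\lambda_j^2/\Theta$. Then $(\lambda/\lambda_j-1)^2\le1/p_j$ for $\lambda\in\mathcal I$. By considering the cases $\ell\le\bar\lambda/2$ and $\ell>\bar\lambda/2$, we see that all weights are at most

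$$p^*=4\max(\nu/|I|,\,1).$$

Divide $I$ into two halves by taking its indices alternately. Each half has weight at least $\nu/2-p^*$. Applying Step 1 to a half lowers its weight by at most $\nu\ell^2/\Theta\le1$. By the choice of the constants,

$$2k\{8n+(r+1)p^*\}<\nu/2-p^*-1 .$$

Thus either half, before or after its treatment, contains $2k$ disjoint auxiliary sets. They are formed by adding indices until the weight first reaches $8n+rp^*$. Apply Step 1 to each half in turn, with auxiliary sets from the other half.

At the end, the eigenfunctions carrying signal span a reducing subspace $\mathcal S$ that contains $\operatorname{ran}A$. Since $D_\nu(\Sigma_\epsilon,r)\ge r$,

$$\dim\mathcal S\le CL_0^4D_\nu(\Sigma_\epsilon,r).$$

There were at most $2\nu+1$ targets. The total cost is at most $CL_0^2n^2(1+S)2^{-L_0}$, which is below $\delta/2$ for large $C_0$. Neither $\mathcal J$ nor $\operatorname{tr}\Lambda$ has changed.

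*Step 3: the predictor envelope.* Write $\operatorname{cov}(X,V)=\Sigma_X^{1/2}O$ with $O^*O=I_r$, and put $\Gamma=\mathcal J(I+\mathcal J)^{-1}$. Both before and after Step 2, $X$ and $Y$ are independent given $V$, and $\operatorname{var}\{E(V\mid Y)\}=\Gamma$. The inverse regression is therefore

$$X=\Sigma_X^{1/2}O\Gamma^{1/2}\tilde V+\tilde\epsilon,\qquad \Sigma_{X|Y}=\operatorname{var}(\tilde\epsilon)=\Sigma_X^{1/2}(I-O\Gamma O^*)\Sigma_X^{1/2}, \tag{12}$$

where $\tilde V=\Gamma^{-1/2}E(V\mid Y)$. So Step 2 preserves $\Sigma_{X|Y}$. It also preserves the squared canonical correlations, which are the eigenvalues of $\Gamma$.

The analog of $\mathcal J$ for (12) is $\Gamma(I-\Gamma)^{-1}=\mathcal J$. After Step 2, $\tilde V$ is a function of $P_{\mathcal S}Y$. Apply Step 2 to (12), keeping the law of $(Y,\tilde V)$ fixed. This gives a model $Q$ and a subspace $\mathcal T$ of dimension at most $CL_0^4D_\nu(\Sigma_{X|Y},r)$. Under $Q$,

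$$Q_{\mathcal S}Y\perp\!\!\!\perp(P_{\mathcal S}Y,X),\qquad Q_{\mathcal T}X\perp\!\!\!\perp(P_{\mathcal T}X,Y).$$

Hence $Q$ is an eigen-sparse FELM with envelopes contained in $\mathcal S$ and $\mathcal T$.

By the argument for (12) with the roles reversed, this second stage preserves $\Sigma_\epsilon$ and the canonical correlations. Each stage changes the law of $(K_X,K_Y)$ by at most $\delta/2$. This proves Theorem 1. ∎

*Proof of Corollary 1.* By (12), $\Sigma_X-\Sigma_{X|Y}$ is positive semidefinite and has rank at most $r$. So the $j$th eigenvalue of $\Sigma_{X|Y}$ lies between the $(j+r)$th and the $j$th eigenvalues of $\Sigma_X$. Apply Theorem 1 with $\delta=1/n$, and use parts (a) and (d) of Proposition 1. ∎

*Proof of Corollary 2.* The event in (a) is coordinate-free and has probability at least $1-\alpha$ under $Q$. In (b), $\|Y_n-\hat Y_n\|^2$ is coordinate-free, and $E\|\epsilon\|^2$ is the same under both models. ∎

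### S.4. Estimating a Spectrally Weighted Norm

Let $e_1,\dots,e_n$ be iid $N(0,\Lambda)$, where $\Lambda$ is injective with eigenpairs $(\lambda_j,\chi_j)$. Their Gram matrix is $K=\sum_j\xi_j\xi_j^\top$, where $\xi_j=\sqrt{\lambda_j}\,g_j$. For $\operatorname{Im}\omega>0$, define

$$\|v\|_\omega^2=\sum_j\frac{\lambda_j\langle v,\chi_j\rangle^2}{|\lambda_j-\omega|^2},\qquad \mathcal N_\Lambda(\omega)=\sum_j\frac{\lambda_j^2}{|\lambda_j-\omega|^2}.$$

Fix a reference covariance operator $\Sigma$, which need not equal $\Lambda$. Put

$$m_0=-1/\omega,\qquad a=\operatorname{Im}m_0,\qquad \eta=n\operatorname{Im}\omega,\qquad W=a\eta=n(\operatorname{Im}\omega/|\omega|)^2,$$

$$z=n\omega+\operatorname{tr}\{\omega\Sigma(\omega-\Sigma)^{-1}\}.$$

Then $\operatorname{Im}z=\eta\{1-\mathcal N_\Sigma(\omega)/n\}$. We assume $\mathcal N_\Sigma(\omega)\le n/2$ and set $G=(K-z)^{-1}$. With $\mathbf v=(\langle e_i,v\rangle)_{i\le n}$, define

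$$\hat q_\omega(v)=\frac{\operatorname{Im}(\mathbf v^\top G\mathbf v)}{\operatorname{Im}\omega},\qquad \mathcal A_\omega=\{|\operatorname{tr}G-m_0|\le\gamma a\}.$$

The event $\mathcal A_\omega$ is observable. It checks the only feature of the reference spectrum on which the validity of $\hat q_\omega$ depends.

**Lemma 5.** *Let $\tilde G=(H-\tilde z)^{-1}$, where $H$ is a fixed real symmetric matrix, $\operatorname{Im}\tilde z\ge\eta/2$, and $|\operatorname{tr}\tilde G-m_0|\le3a/4$. Let $g\sim N(0,I_n)$ and $q=g^\top\tilde Gg$. If $W\ge C$, then for every $\lambda>0$,*

$$\|\tilde G\|_F^2\le\frac{4a}\eta,\qquad \|q-\operatorname{tr}\tilde G\|_{L^{12}}\le\frac{Ca}{\sqrt W},\qquad \Big\|\frac{1+\lambda m_0}{1+\lambda q}\Big\|_{L^6}\le C .$$

*Proof.* The first bound follows from $\operatorname{Im}\operatorname{tr}\tilde G=\operatorname{Im}\tilde z\,\|\tilde G\|_F^2$. The second follows from the first and the moment inequality for Gaussian quadratic forms.

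The last ratio has modulus at most $1+|q-m_0|/\operatorname{Im}q$. After a rotation, $\operatorname{Im}q=\sum_ic_ig_i^2$, with $0<c_i\le2/\eta$ and $\sum_ic_i\ge a/4$. Concavity of the logarithm gives

$$Ee^{-x\operatorname{Im}q}\le(1+4x/\eta)^{-W/16}\qquad(x>0).$$

Integrating against $x^{11}dx$ gives $\|1/\operatorname{Im}q\|_{L^{12}}\le C/a$ for large $W$. Hölder's inequality completes the proof. ∎

**Lemma 6.** *Suppose that $\mathcal N_\Sigma(\omega)\le cn$, $W\ge C$, and $W^{-1/2}\le\gamma\le1/2$.*

*(a) For every $\Lambda$ and every fixed $v$,*

$$E\big[1_{\mathcal A_\omega}\{\hat q_\omega(v)-\|v\|_\omega^2\}^2\big]\le C\gamma^2\|v\|_\omega^4 .$$

*(b) For every $\Lambda$ and every linear map $y:\mathbb R^d\to\mathcal H_Y$ independent of the $e_i$, the inequalities*

$$\tfrac12\|yx\|_\omega^2\le\hat q_\omega(yx)\le\tfrac32\|yx\|_\omega^2$$

*hold for all $x$ in a random subspace whose codimension $d'$ satisfies $E(1_{\mathcal A_\omega}d')\le Cd^2\gamma^2$.*

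*(c) If $\Lambda=\Sigma$, then $P(\mathcal A_\omega^c)\le C/(\gamma\sqrt W)$.*

*Proof.* (a) By Fatou's lemma, we may assume that only finitely many $v_j=\langle v,\chi_j\rangle$ are nonzero. Put $\rho_j=a\lambda_j/|1+\lambda_jm_0|^2$. Then

$$\operatorname{Im}\sum_jv_j^2\frac{\lambda_jm_0}{1+\lambda_jm_0}=\sum_jv_j^2\rho_j=\operatorname{Im}\omega\,\|v\|_\omega^2. \tag{13}$$

Let $G^{(j)}$ and $G^{(jl)}$ be the resolvents with the indicated terms removed from $K$. Put $q_j=g_j^\top G^{(j)}g_j$ and $q_{jl}=g_l^\top G^{(jl)}g_l$. The Sherman–Morrison formula gives

$$\xi_j^\top G\xi_j-\frac{\lambda_jm_0}{1+\lambda_jm_0}=\frac{\lambda_j(q_j-m_0)}{(1+\lambda_jq_j)(1+\lambda_jm_0)},$$

$$\xi_j^\top G\xi_l=\frac{\sqrt{\lambda_j\lambda_l}\;g_j^\top G^{(jl)}g_l}{(1+\lambda_jq_j)(1+\lambda_lq_{jl})}\qquad(j\ne l).$$

The same formula shows that removing one term changes the trace of the resolvent by at most $1/\operatorname{Im}z\le2a/W$. On $\mathcal A_\omega$, the traces of $G^{(j)}$ and $G^{(jl)}$ are thus within $(\gamma+4/W)a\le3a/4$ of $m_0$. Apply Lemma 5 conditionally on these matrices, and then Hölder's inequality. On $\mathcal A_\omega$, the two displayed quantities have $L^2$ norms at most $C\gamma\rho_j$ and $C(\rho_j\rho_l/W)^{1/2}$, respectively.

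Now expand $\mathbf v^\top G\mathbf v=\sum_{j,l}v_jv_l\,\xi_j^\top G\xi_l$. Sum the diagonal errors by Minkowski's inequality. Changing the sign of any $g_j$ leaves $G$ and $\mathcal A_\omega$ unchanged, so the off-diagonal terms for distinct unordered pairs are orthogonal. The total error has $L^2$ norm at most $C\gamma\sum_jv_j^2\rho_j$. By (13), this proves (a).

(b) Condition on $y$, and choose a basis of its range that is orthonormal for $\|\cdot\|_\omega$. By (a) and polarization, the matrix of $\hat q_\omega-\|\cdot\|_\omega^2$ has expected squared Frobenius norm at most $Cd^2\gamma^2$ on $\mathcal A_\omega$. Discard its eigenvectors with eigenvalues larger than $1/2$ in absolute value, and take the preimage of the span of the others.

(c) Put

$$\kappa_j=\frac{\lambda_j}{1+\lambda_jm_0},\qquad z_j=n\omega+\sum_{i\le j}\kappa_i,\qquad K_j=\sum_{i\le j}\xi_i\xi_i^\top .$$

Let $G_j=(K_j-z_j)^{-1}$ and $m_j=\operatorname{tr}G_j$. This sequence starts at $m_0$, and ends at or converges to $\operatorname{tr}G$. We have $|\kappa_j|\le1/a$. The numbers $w_j=a|\kappa_j|^2/\eta$ sum to $\mathcal N_\Sigma(\omega)/n$, and $\operatorname{Im}z_j=\eta(1-\sum_{i\le j}w_i)\ge\eta/2$.

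Let $\sigma$ be the first $j$ with $|m_j-m_0|>a/2$. Fix $j\le\sigma$ and put $\tilde G=(K_{j-1}-z_j)^{-1}$. The identity $\tilde G=G_{j-1}+\kappa_j\tilde GG_{j-1}$ and the bound $\|G_{j-1}\|_F^2\le3a/\eta$ give $|\operatorname{tr}\tilde G-m_{j-1}|\le Ca/W$. So Lemma 5 applies to $\tilde G$.

With $q=g_j^\top\tilde Gg_j$, the resolvent identity and the Sherman–Morrison formula yield

$$m_j-m_{j-1}=\kappa_j\big(\operatorname{tr}\tilde G^2-g_j^\top\tilde G^2g_j\big)+\kappa_j^2\,\frac{1+\lambda_jm_0}{1+\lambda_jq}\,(q-m_0)\,g_j^\top\tilde G^2g_j-\kappa_j^2\operatorname{tr}(\tilde G^2G_{j-1}).$$

The first term is a martingale difference with conditional variance at most $Cw_j/\eta^2$. By Lemma 5, the second has conditional absolute mean at most $Cw_j(|m_{j-1}-m_0|+a/\sqrt W)$. The third has modulus at most $Cw_j/\eta$.

Let $\mathcal M=E\sup_j|m_{\min(j,\sigma)}-m_0|$, which is finite because $|m_j|\le2n/\eta$. Doob's inequality gives

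$$\mathcal M\le C\{\mathcal N_\Sigma(\omega)/n\}\mathcal M+Ca/\sqrt W .$$

For small $c$, it follows that $\mathcal M\le Ca/\sqrt W$. Since $\gamma\le1/2$, Markov's inequality proves (c). ∎

### S.5. Proofs of Theorems 2 and 3

We use the following bound for independent standard normal variables $Z_j$ and weights $c_j\ge0$ summing to one:

$$P\Big(\sum_jc_jZ_j^2\le x\Big)\le\sqrt{ex}. \tag{14}$$

It follows from $E\exp(-\tau\sum_jc_jZ_j^2)\le(1+2\tau)^{-1/2}$ with $\tau=1/(2x)$.

Let $\lambda_j$ now denote the eigenvalues of $\Sigma$. The hypothesis $D_\nu(\Sigma,r)\ge Cr$ implies $r\le\nu$. Let $\beta$ be a sufficiently small constant multiple of $\alpha$.

*Step 1: choice of intervals.* For $j\le\min(\nu,p)$, let $h_j$ be the largest $h$ such that

$$\sum_{i:\,|\lambda_i-\lambda_j|\le h}\lambda_i^2\ge64\nu h^2 .$$

Equality holds at $h_j$, and $h_j\ge\lambda_j/(8\sqrt\nu)$. Put

$$I_j=[\lambda_j-h_j,\lambda_j+h_j],\qquad I_j^*=[\lambda_j-2h_j,\lambda_j+2h_j],\qquad \mu_j=\frac{\nu h_j^2}{(\lambda_j+h_j)^2}\ge\frac1{81}.$$

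Go through these indices in order of decreasing $h_j$, and select $j$ if $I_j^*$ is disjoint from the intervals already selected. Every $\lambda_i$ with $i\le\min(\nu,p)$ is then within $4h_j$ of some selected $\lambda_j$.

Assign to each selected $j$ all indices with eigenvalue in $I_j$. Assign each remaining $i\le\min(\nu,p)$ to a selected $j$ with $|\lambda_i-\lambda_j|\le4h_j$. The resulting sets are disjoint $\nu$-cells. If $h_j\le\lambda_j/8$, the maximality of $h_j$ shows that the cell of $j$ has at most $C\mu_j$ members. Otherwise $\mu_j\ge\nu/81\ge r/81$. Hence

$$D_\nu(\Sigma,r)\le C\sum_{j\text{ selected}}\min(\mu_j,r).$$

At most one selected $I_j$ contains an eigenvalue with index above $\nu$, because any such interval contains $\lambda_\nu$. Discard that $j$. If the constant in the hypothesis $D_\nu(\Sigma,r)\ge Cr$ is large enough, the remaining indices satisfy

$$\sum_j\min(\mu_j,r)\ge cD_\nu(\Sigma,r). \tag{15}$$

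From now on $j$ ranges over these indices.

Put $M=\lceil C_2\beta^{-3}\log(2\nu)\rceil$ for a large constant $C_2$. Divide $I_j$ into $M$ equal intervals. Let $I_j'$ be one with the largest sum of squared eigenvalues, and let $x_j$ be its midpoint. Define

$$\omega_j=x_j+\mathrm ih_j/M,\qquad \omega_j'=\lambda_j+\mathrm ih_j,\qquad r_j=\min(r,\lceil\beta\mu_j/M\rceil).$$

By (15), the total $r_+=\sum_jr_j$ is at least $c_\beta D_\nu(\Sigma,r)/\log(2\nu)$. For real $\lambda$, the triangle inequality gives

$$\tfrac13|\lambda-\omega_j|\le|\lambda-\omega_j'|\le3M|\lambda-\omega_j|,\qquad\text{and}\qquad |\lambda-\omega_j'|^2\le5|\lambda-\omega_j|^2\ \text{ if }\lambda\notin I_j^*. \tag{16}$$

The eigenvalues up to $2\lambda_j$ are covered by $I_j$ and at most $C\log(2\nu)$ dyadic shells around it. By the maximality of $h_j$, each of these contributes at most $C\nu$ to $\mathcal N_\Sigma(\omega_j')$. There are at most $\nu$ eigenvalues above $2\lambda_j$, and each contributes at most 4. Together with (16), this gives

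$$\mathcal N_\Sigma(\omega_j')\le C\nu\log(2\nu),\qquad \mathcal N_\Sigma(\omega_j)\le CM^2\nu\log(2\nu). \tag{17}$$

*Step 2: the test.* Accept if the rank of $K_X$ is not $r$. It therefore suffices to consider models with an $r$-dimensional predictor.

Choose, as a measurable function of $K_X$, an orthonormal basis $o_1,\dots,o_n$ of $\mathbb R^n$ whose first $r$ members span the range of $K_X$. Form the curves $\sum_io_{li}Y_i$. The first $r$ are elements of $\operatorname{ran}B$ plus errors, and the others are pure errors. All $n$ errors are iid $N(0,\Sigma_\epsilon)$ and independent of the predictors.

Set aside one pure error $e_0$. Use the other $n'=n-r-1$ to form the statistics of Section S.4, with reference operator $\Sigma$. At both $\omega_j$ and $\omega_j'$, take $\gamma=(\beta/r_j)^{1/2}$. At both points $W\ge n'\mu_j/(\nu M^2)$, and also $r_j\le82\mu_j$. By (17) and the lower bound on $n$, we may therefore assume that

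$$r_j/W\le\beta^3,\qquad \mathcal N_\Sigma\le\beta^4n'$$

at both points. In particular, Lemma 6 applies.

Let $y=b+e:\mathbb R^{r_j}\to\mathcal H_Y$ be the linear map whose columns are the first $r_j$ curves, with $b$ its signal part and $e$ its error part. On the event

$$\mathcal A_j=\mathcal A_{\omega_j}\cap\mathcal A_{\omega_j'}\cap\{\hat q_{\omega_j}(e_0)\le\beta^3n\},$$

let $\hat s_j$ be the number of positive eigenvalues of the quadratic form

$$x\mapsto\hat q_{\omega_j}(yx)-30\,\hat q_{\omega_j'}(yx)-180n|x|^2. \tag{18}$$

Off this event put $\hat s_j=0$. Reject if $\sum_j\hat s_j>3r_+/4$. This test is coordinate-free.

Say that an inequality in $x\in\mathbb R^{r_j}$ holds *with small defect* if it holds on a random subspace whose codimension, multiplied by $1_{\mathcal A_j}$, has expectation at most $C\beta r_j$. Any bounded number of such inequalities hold simultaneously with small defect. The inequalities of Lemma 6(b) hold with small defect at both points.

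*Step 3: the level.* Consider any model with response envelope dimension $s\le r_+/2$, and put $\Lambda=\Sigma_\epsilon$. Let $s_j$ be the dimension of the part of its envelope on which $\Lambda$ has spectrum in $I_j^*$. These intervals are disjoint, so $\sum_js_j\le s$. We show that

$$E(\hat s_j-s_j)_+\le C\beta r_j. \tag{19}$$

Suppose first that $\mathcal N_\Lambda(\omega_j)>\beta n$. The variable $\|e_0\|_{\omega_j}^2$ is a weighted sum of squared normal variables with mean $\mathcal N_\Lambda(\omega_j)$. By Lemma 6(a) and (14),

$$P(\mathcal A_j)\le C\beta+P(\|e_0\|_{\omega_j}^2\le2\beta^3n)\le C\beta .$$

This gives (19).

Suppose next that $\mathcal N_\Lambda(\omega_j)\le\beta n$. The form $\|ex\|_{\omega_j}^2$ has expected trace at most $\beta nr_j$. Hence $\|ex\|_{\omega_j}^2\le n|x|^2$ with small defect.

On a subspace of codimension at most $s_j$, the curve $bx$ has no spectral component in $I_j^*$. On this subspace (16) gives $\|bx\|_{\omega_j}\le\sqrt5\,\|bx\|_{\omega_j'}$. It also gives $\|ex\|_{\omega_j'}\le3\|ex\|_{\omega_j}$. By the triangle inequality,

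$$\|yx\|_{\omega_j}^2\le10\|yx\|_{\omega_j'}^2+120\|ex\|_{\omega_j}^2 .$$

Combine this with Lemma 6(b). The form (18) is nonpositive on the intersection of these subspaces, which proves (19). By Markov's inequality, the test rejects with probability at most $C\beta$.

*Step 4: the power.* Let $X\sim N(0,I_r)$ and $\Sigma_\epsilon=\Sigma$. Let $U_i$ be iid $N(0,I_r)$, and take

$$B=\sum_{i\le\min(\nu,p)}\sqrt{\lambda_i/\nu}\ \chi_i\otimes U_i .$$

The signal-to-noise ratio has expectation at most $r$. We first average over the $U_i$.

The singular values of a standard Gaussian $n\times r$ matrix lie within $\sqrt r+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). So, except with probability $\beta$, the nonzero eigenvalues of $K_X$ lie in $[n/4,4n]$. Condition on such a design. Then

$$\|bx\|_\omega^2=\frac1\nu\sum_{i\le\min(\nu,p)}\frac{\lambda_i^2}{|\lambda_i-\omega|^2}\,(z_i^\top\Gamma^{1/2}x)^2, \tag{20}$$

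where the $z_i$ are iid $N(0,I_{r_j})$ and $\Gamma=(o_l^\top K_Xo_{l'})_{l,l'\le r_j}$ has eigenvalues in $[n/4,4n]$.

For $\omega=\omega_j$, the weights $\lambda_i^2/|\lambda_i-\omega_j|^2$ with $\lambda_i\in I_j'$ sum to at least $32\nu M$. Each is at most $\nu M^2/\mu_j$. Normalize them to weights $c_i$ summing to one, and put $\mathsf S=\sum_ic_iz_iz_i^\top$. If $r_j\ge2$, then $r_j\le2\beta\mu_j/M$, and

$$E\|\mathsf S-I\|_F^2=r_j(r_j+1)\sum_ic_i^2\le\beta r_j .$$

If $r_j=1$, then (14) gives $P(\mathsf S<\beta^2)\le2\beta$. In both cases the expected number of eigenvalues of $\mathsf S$ below $\beta^2$ is at most $C\beta r_j$. Hence, with small defect,

$$\|bx\|_{\omega_j}^2\ge8\beta^2Mn|x|^2 .$$

By (17), (20) and the expected traces, we also have, with small defect,

$$\|ex\|_{\omega_j}^2\le n|x|^2,\qquad \|yx\|_{\omega_j'}^2\le C\beta^{-1}n\log(2\nu)\,|x|^2 .$$

For large $C_2$, these three inequalities and Lemma 6(b) make (18) positive definite on their common subspace.

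Lemma 6(a), Lemma 6(c) and the bound $E\|e_0\|_{\omega_j}^2\le\beta^4n$ give $P(\mathcal A_j^c)\le C\beta$. Therefore $E(r_j-\hat s_j)\le C\beta r_j$. The test thus accepts with average probability at most $C\beta$.

Since $S\le2r$ with probability at least $1/2$, some realization of the $U_i$ has $S\le2r$ and acceptance probability at most $2C\beta\le\alpha$. This proves Theorem 2 for the response envelope.

For the predictor envelope, interchange $X$ and $Y$. A finite-dimensional predictor envelope contains the range of $\operatorname{cov}(X,Y)$ and reduces $\Sigma_{X|Y}$. It therefore contains the response envelope of the inverse regression. By (12), the signal-to-noise ratio is the same in both directions. ∎

*Proof of Theorem 3.* The upper bound is Theorem 1 with $\delta=1/2$. The lower bound is trivial if $D_{\nu_-}(\Sigma,r)<Cr$. Otherwise apply Theorem 2 with $\alpha=1/5$ and $\nu=\nu_-$. Its model $P$ has $S\le2n$. It lies at $\Delta_n$-distance at least $3/5$ from every model whose envelope has dimension at most $cD_{\nu_-}(\Sigma,r)/\log n$. ∎
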